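# Integrating on Local Time: Global Stability and the Limits of Resistance Distance for bittide Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bittide node can integrate only against its own clock, which is also the clock it is adjusting. Proportional-integral control of bittide is therefore nonlinear. We analyze this nonlinearity in the continuous-time fluid model, with zero latency and identical gains on a connected undirected graph. For all positive gains and uncorrected frequencies, the clocks converge exponentially to the average frequency. The resistance-distance formulae for $L_2$ performance are accurate when the transient is small, both in absolute terms and relative to the damping ratio of the slowest mode. A small transient alone is not enough. For rings of $n$ nodes with a Lipschitz frequency profile of size $1/n$, we find the limiting performance in closed form. For any fixed gains, and with arbitrarily small frequency deviations, there are networks on which the resistance formulae err by an arbitrarily large factor in either direction. There are also networks on which doubling the integral gain, or adding one edge, multiplies the norm of the buffer occupancy by an arbitrarily large factor.

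## 1 Introduction

The bittide mechanism keeps networked machines logically synchronous without giving them a common time reference. Each machine watches the elastic buffers on its incoming links and adjusts its oscillator so that they neither fill nor empty. Lall, Caşcaval, Izzard and Spalink [1] studied proportional-integral (PI) control of this mechanism. They showed that a linear model is stable, and they expressed its $L_2$ performance through the resistance distances of the graph. In that model, neither an extra edge nor a larger integral gain can increase the norm of the buffer occupancy.

One step in the derivation of the linear model is peculiar to clock control. The integrator at a node advances with local ticks, so its gain is proportional to the frequency being controlled. In [1] this frequency is replaced by a constant, because its variation is far below a typical gain margin.

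We ask what happens when this step is omitted. We keep the other simplifications of [1], so there is no latency, sampling, quantization or saturation.

For stability, the step is unnecessary. The nonlinear system has a conserved quantity and two logarithmic Lyapunov functions, and it converges from all positive uncorrected frequencies (Theorem 1).

For performance, the relevant comparison is with the damping ratio of the slowest mode of the network. Theorem 2 bounds the error of the resistance formulae in these terms, with constants independent of the graph. On a long ring the damping ratio is small, and waves have time to steepen before they decay. Theorem 3 gives the formula that then replaces the resistance formula. Corollary 4 and Theorem 5 use it to reverse both design rules above on suitable large networks.

**Prior work.** The mechanism originates in [2], and its frame-level model is given in [3]. Later work treats reframing [4] and proportional control with latency [5]. The lack of a physical time reference is one reason given in [4] for preferring static controllers.

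The closest stability results we know are those of Mallada, Freeman and Tang [6] and of Carli and Zampieri [7]. The former prove almost-global synchronization of nonlinear oscillators under PI control, representing local time by an unknown *constant* gain. One of our Lyapunov functions has the same form as theirs. The latter prove local convergence of a clock algorithm whose updates are triggered by local time.

With only integral action, our equations on a ring are those of the Toda lattice [8]. Shocks in damped lattices are studied in [9, 10]. Splitting a weakly nonlinear wave into two traveling waves, and justifying the splitting by an error estimate, is a standard method [11, 12]. We solve the resulting Burgers equations by the Hopf–Cole transformation [13]. That an added edge can impair synchronization is known for power-grid oscillator models [14], where the cause is a redistribution of steady flows. Here the steady state is unchanged, and the cause is a detuned resonance.

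## 2 Modeling

The network is a connected undirected graph on $n\ge2$ nodes, with incidence matrix $B$ and Laplacian $L=BB^{\mathsf T}$. We write $\lambda_2$ for the smallest positive eigenvalue of $L$, and $j\sim i$ when $j$ is a neighbor of $i$. For vectors, $|x|$ is the Euclidean norm, $|x|_\infty$ is the maximum norm, and $x\circ y$ is the entrywise product. For signals, $\|y\|^2=\int_0^\infty|y(t)|^2\,dt$.

Let $\theta$ be the vector of clock phases, measured from their initial values, and let $\omega=\dot\theta$. The relative buffer occupancies and the feedback signals are
$$
\delta=-B^{\mathsf T}\theta,\qquad r=B\delta=-L\theta .
$$
The uncorrected frequencies $\omega^{\mathrm u}_i$ are positive constants. We choose the unit of time so that their average is $1$.

**The self-clocked model.** Node $i$ integrates its feedback signal against its own phase, so that $d\xi_i/d\theta_i=r_i$. With proportional gain $a>0$ and integral gain $b>0$, the closed loop is
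$$
\dot\theta=\omega=\omega^{\mathrm u}+ar+b\xi,\qquad \dot\xi=\omega\circ r,\qquad \theta(0)=\xi(0)=0. \tag{1}
$$
Differentiating gives
$$
\dot\omega=-aL\omega-b\,\omega\circ L\theta . \tag{2}
$$
If $a$ were zero, $u=\log\omega$ would satisfy $\ddot u=-bLe^{u}$, which on a ring is Toda's equation.

**The frozen model.** The linear model of [1] replaces $\dot\xi=\omega\circ r$ by $\dot\xi=r$. Define
$$
J_\omega=\|\omega-\mathbf 1\|^2,\qquad J_\delta=b\|\delta\|^2,\qquad J_R=\frac{(\omega^{\mathrm u})^{\mathsf T}L^\dagger\omega^{\mathrm u}}{2a}.
$$
Theorems 2 and 3 of [1] state that $J_\omega=J_\delta=J_R$ for the frozen model. From here on, $J_\omega$ and $J_\delta$ refer to the self-clocked model (1).

## 3 System Behavior

All proofs are given in the Appendix. Let $g(x)=x-1-\log x$, the function familiar from Lotka–Volterra systems. It is nonnegative and tends to infinity at $0$ and at $\infty$. Set $H_0=\sum_i g(\omega_i^{\mathrm u})$.

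**Theorem 1.** *Suppose $a>0$, $b>0$ and $\omega_i^{\mathrm u}>0$ for all $i$. Then (1) has a unique solution on $[0,\infty)$. Its frequencies remain positive, and for all $t\geq 0$*
$$
\sum_i\omega_i+\frac b2|\delta|^2=n,\qquad \sum_i g(\omega_i)+\frac b2|\delta|^2\le H_0 . \tag{3}
$$
*Moreover, $\omega\to\mathbf 1$ and $\delta\to0$ exponentially.*

This has three consequences.

i) No buffer moves more than $\sqrt{2H_0/b}$ from its initial occupancy, whatever the graph and the proportional gain.

ii) The sum of the frequencies, which is constant in the frozen model, drops whenever the buffers are off center. The final frequency is nevertheless exactly the average uncorrected frequency.

iii) The network loses time during the transient. Integrating the identity in (3) and using $\delta\to0$ gives, at every node,
$$
\lim_{t\to\infty}\bigl(t-\theta_i(t)\bigr)=\frac{J_\delta}{2n}.
$$

### 3.1 When Resistance Distance Predicts Performance

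Let $q_i=\sum_{j\sim i}(\theta_i-\theta_j)^2$ be the sum of squared relative occupancies at node $i$. Define the *amplitude* of the transient and the *damping ratio* by
$$
\mu=\sup_{t\ge0}\,\max_i\,\max\bigl\{|\omega_i-1|,\ \sqrt{bq_i}\bigr\},\qquad \zeta=\frac a2\sqrt{\frac{\lambda_2}{b}} .
$$
Here $\zeta$ is the damping ratio of $s^2+a\lambda_2s+b\lambda_2$, the characteristic polynomial of the lowest-frequency mode of the frozen model.

**Theorem 2.** *If $\mu\le1$, then*
$$
|J_\delta-J_R|\le\Bigl(\mu+\frac{\mu}{\zeta}\Bigr)J_\delta,\qquad |J_\omega-J_\delta|\le\frac\mu2J_\delta .
$$
*If $|\omega^{\mathrm u}-\mathbf 1|\le1/4$, then $\mu\le2|\omega^{\mathrm u}-\mathbf 1|$.*

The $4\times6$ mesh example of [1] has $a=2\times10^{-8}$, $b=10^{-15}$, and two nodes perturbed by $\pm10^{-4}$. Then $\zeta\approx0.164$ and $\mu\le2.9\times10^{-4}$, so self-clocking changes the squared norms by less than $0.25\%$.

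### 3.2 Long Rings

On a ring, $\zeta=(a/\sqrt b)\sin(\pi/n)$. Theorem 2 therefore points to frequency deviations of order $1/n$ as the critical case. Given a function $p$ on $[0,1]$ with mean zero, set
$$
\omega_i^{\mathrm u}=1+\frac{p(x_i)-\bar p_n}{n},\qquad x_i=\frac{i-1/2}{n}, \tag{4}
$$
where $\bar p_n$ is the average of the samples $p(x_i)$. Define
$$
P(x)=\int_0^xp,\qquad \kappa=\frac{\sqrt b}{4a},\qquad \Gamma(f)=\log\Bigl(\int_0^1e^{f}\,\int_0^1e^{-f}\Bigr),
$$
and write $\operatorname{var}f=\int_0^1f^2-(\int_0^1f)^2$.

**Theorem 3.** *Fix $a,b>0$ and a Lipschitz function $p$ with period $1$ and mean zero. On the ring with $n$ nodes and frequencies (4), we have $\mu=O(1/n)$ and*
$$
\lim_{n\to\infty}\frac{J_\omega}{n}=\lim_{n\to\infty}\frac{J_\delta}{n}=\frac{8a}{b}\,\Gamma(\kappa P),
\qquad\text{whereas}\qquad
\lim_{n\to\infty}\frac{J_R}{n}=\frac{8a}{b}\operatorname{var}(\kappa P).
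$$

**The electrical interpretation.** Inject a current $\omega_i^{\mathrm u}-1$ at each node of a ring of unit resistors. In the limit, the current along the ring is $P$ minus its mean. The resistance formula measures the variance of this current. The true performance is given by its cumulant generating function, evaluated at $\pm\kappa$. The two agree to leading order when $\kappa P$ is small.

**The effect of the controller.** The resistance formula grows as $1/a$ when the proportional gain is reduced. The true limit is at most $2(\max P-\min P)/\sqrt b$, and it tends to this value as $a\to0$. The dependence on the integral gain also changes.

**Corollary 4.** *Fix $a,b,\varepsilon>0$ and $K>1$. For each of the following statements, there are a ring and uncorrected frequencies for which it holds, with $\mu<\varepsilon$ on every trajectory involved.*

*i) Both $J_\omega$ and $J_\delta$ are less than $J_R/K$.*

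*ii) Both $J_\omega$ and $J_\delta$ are greater than $KJ_R$.*

*iii) Replacing $b$ by $2b$ multiplies $\|\delta\|^2$ by more than $K$.*

In Theorem 3, $\mu\to0$ and $\mu/\zeta$ stays bounded, yet the relative error need not vanish. Hence the factor $1/\zeta$ in Theorem 2 cannot be replaced by any function that is $o(1/\zeta)$ as $\zeta\to0$.

For a sinusoidal frequency profile with one period around the ring and amplitude $\alpha$, the limiting ratio $J_\delta/J_R$ is
$$
\frac{4\log I_0(y)}{y^2},\qquad y=\frac{\alpha n\sqrt b}{8\pi a},
$$
where $I_0$ is the modified Bessel function and $y$ is held fixed. The ratio is about $0.82$ at $y=2$. With $\alpha=10^{-4}$ and the gains of the mesh example, $y=2$ corresponds to about $3\times10^5$ nodes. The effect thus concerns very long or very lightly damped networks.

### 3.3 Adding an Edge

On a ring or a path, the low natural frequencies are nearly integer multiples of the first. Energy can therefore pass to harmonics, which are damped more quickly. A new edge can detune these harmonics and prevent the transfer.

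Let $n=9N$ and $A>0$, and use the frequencies (4) with
$$
p(x)=\begin{cases}A\sin(9\pi x/4)&0\le x\le 8/9\\ 0&8/9<x\le1.\end{cases}
$$

**Theorem 5.** *Fix $a,b,A>0$, and let $J$ be either $J_\omega$ or $J_\delta$. On the path with nodes $1,\dots,9N$,*
$$
\lim_{N\to\infty}\frac Jn=\frac{16a}{b}\log\int_0^1\cosh(\kappa P)\ \le\ \frac{32A}{9\pi\sqrt b}.
$$
*After an edge is added between nodes $1$ and $8N$,*
$$
\lim_{N\to\infty}\frac Jn=\frac{32A^2}{729\pi^2a}.
$$
*On both graphs $\mu=O(1/n)$.*

The ratio of the two limits is at least $A\sqrt b/(81\pi a)$. Taking $A$ large, and then $N$ large, shows that one added edge can worsen both norms by any prescribed factor. This happens for any fixed gains, while every frequency stays as close to $1$ as we wish for all time.

## 4 Conclusions

In the zero-latency fluid model, running the integrators on local time preserves convergence to the average frequency for all positive gains and frequencies. Resistance distance predicts performance when both $\mu$ and $\mu/\zeta$ are small. Without the second condition, both the resistance formulae and the monotonicity rules derived from them can fail by unbounded factors.

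The failure results are asymptotic, and we have not estimated the smallest networks that exhibit them. We make no claim about models with latency, sampling or quantization.

## Appendix: Proofs

Write $v=\omega-\mathbf 1$. Let $\nu=\omega-ar=\omega^{\mathrm u}+b\xi$, so that $\nu(0)=\omega^{\mathrm u}$ and $\dot\nu=b\,\omega\circ r$.

**Proof of Theorem 1.** The vector field is polynomial, so there is a unique maximal solution. Summing (2) over the nodes gives
$$
\frac{d}{dt}\mathbf 1^{\mathsf T}\omega=-b\,\omega^{\mathsf T}L\theta=-\frac b2\frac d{dt}|\delta|^2,
$$
which proves the identity in (3). Since $\mathbf 1^{\mathsf T}r=0$, the same identity holds with $\nu$ in place of $\omega$. While $\omega$ and $\nu$ are positive, we therefore have
$$
H_\omega:=\sum_ig(\omega_i)+\frac b2|\delta|^2=-\sum_i\log\omega_i,\qquad
H_\nu:=\sum_ig(\nu_i)+\frac b2|\delta|^2=-\sum_i\log\nu_i .
$$
Both equal $H_0$ at $t=0$. Using $\mathbf 1^{\mathsf T}r=0$ again,
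$$
\begin{aligned}
\dot H_\omega&=a\sum_i\frac{(L\omega)_i}{\omega_i}=-a\sum_{\text{edges }ij}\frac{(\omega_i-\omega_j)^2}{\omega_i\omega_j},\\
\dot H_\nu&=-b\sum_i\frac{(\nu_i+ar_i)r_i}{\nu_i}=-ab\sum_i\frac{r_i^2}{\nu_i}.
\end{aligned}\tag{5}
$$
Hence every $\omega_i$ and $\nu_i$ stays in $\{x>0: g(x)\le H_0\}$, a compact subset of $(0,\infty)$. So positivity is never lost, $\xi$ is bounded, and $\theta$ grows at most linearly. The solution is global and (3) holds.

Let $H=H_\omega+H_\nu$. In the rest of this proof, positive constants $c,C$ depend only on a compact interval in $(0,\infty)$ containing all $\omega_i$ and $\nu_i$. On this interval $g(x)$ is comparable to $(x-1)^2$, so
$$
c\bigl(|v|^2+b|\delta|^2\bigr)\le H\le C\bigl(|v|^2+a^2|r|^2+b|\delta|^2\bigr),\qquad
\dot H\le-c\bigl(a\,v^{\mathsf T}Lv+ab|r|^2\bigr).
$$
By (3), $-\mathbf 1^{\mathsf T}v=b|\delta|^2/2\le n$. Therefore
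$$
|v|^2\le \frac{v^{\mathsf T}Lv}{\lambda_2}+\frac{(\mathbf 1^{\mathsf T}v)^2}{n}\le\frac{v^{\mathsf T}Lv}{\lambda_2}+\frac b2|\delta|^2,\qquad |\delta|^2\le\frac{|r|^2}{\lambda_2}.
$$
It follows that $\dot H\le-c\min\{a\lambda_2,b/a\}H$, and so
$$
|v|^2+b|\delta|^2\le CH_0\exp\bigl(-c\min\{a\lambda_2,b/a\}\,t\bigr). \tag{6}
$$
∎

**Proof of Theorem 2.** Let $z$ be $\theta$ minus its average, and let $h=v+\frac b4q$. Since $\mathbf 1^{\mathsf T}q=2|\delta|^2$, equation (3) gives $\mathbf 1^{\mathsf T}h=0$. From (2),
$$
\dot h_i=-a(Lv)_i-b\sum_{j\sim i}\frac{\omega_i+\omega_j}{2}(\theta_i-\theta_j).
$$
Let $W$ be the diagonal matrix with entry $(v_i+v_j)/2$ for the edge $ij$. Its entries are at most $\mu$ in magnitude, and
$$
\dot h=-aLv-bLz+bBW\delta .
$$

Because $z^{\mathsf T}Lv=\frac12\frac d{dt}|\delta|^2$, we have
$$
\frac d{dt}\Bigl(z^{\mathsf T}h+\frac a2|\delta|^2\Bigr)=v^{\mathsf T}h-b\,\delta^{\mathsf T}(I+W)\delta .
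$$
The quantity being differentiated vanishes at $t=0$ and as $t\to\infty$. With all integrals taken over $[0,\infty)$, this gives
$$
\int v^{\mathsf T}h=J_\delta+b\int\delta^{\mathsf T}W\delta. \tag{7}
$$
Also $v^{\mathsf T}h=|v|^2+\frac b2\delta^{\mathsf T}W\delta$. Thus $J_\omega-J_\delta=\frac b2\int\delta^{\mathsf T}W\delta$, which proves the second inequality.

Next let $\Phi=\frac12h^{\mathsf T}L^\dagger h+\frac b2|z|^2$. Then $\Phi(0)=aJ_R$, $\Phi\to0$, and
$$
\dot\Phi=-a\,v^{\mathsf T}h-\frac{b^2}4z^{\mathsf T}q+b\,h^{\mathsf T}L^\dagger BW\delta .
$$
Integrating and using (7),
$$
J_R-J_\delta=b\int\delta^{\mathsf T}W\delta+\frac{b^2}{4a}\int z^{\mathsf T}q-\frac ba\int h^{\mathsf T}L^\dagger BW\delta . \tag{8}
$$
We have
$$
|z|\le\frac{|\delta|}{\sqrt{\lambda_2}},\qquad |B^{\mathsf T}L^\dagger h|\le\frac{|h|}{\sqrt{\lambda_2}},\qquad |q|^2\le\frac{2\mu^2}{b}|\delta|^2 .
$$
For $\mu\le1$, the second inequality of the theorem then gives $\|h\|\le(\sqrt{3/2}+\sqrt2/4)\sqrt{J_\delta}$. By Cauchy–Schwarz, the three terms in (8) have magnitude at most
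$$
\mu J_\delta,\qquad \frac{\sqrt2}{4}\,\frac{\mu J_\delta}{2\zeta},\qquad \Bigl(\sqrt{\tfrac32}+\frac{\sqrt2}4\Bigr)\frac{\mu J_\delta}{2\zeta}.
$$
Since $\sqrt{3/2}+\sqrt2/2<2$, the first inequality follows.

Finally, let $d=|\omega^{\mathrm u}-\mathbf 1|\le1/4$. We use the elementary bounds
$$
g(1+x)\ge \frac{x^2}{2(1+|x|)}\quad(x>-1),\qquad g(1+x)\le\frac{x^2}{2(1-|x|)}\quad(|x|<1).
$$
The second gives $H_0\le\frac23d^2$. The first gives $g(1+x)>\frac43d^2$ whenever $|x|>2d$. Hence $|\omega_i-1|\le2d$, and likewise $|\nu_i-1|\le2d$. Also $bq_i\le b|\delta|^2\le2H_0\le4d^2$. ∎

**Rescaling.** The remaining proofs use the variables
$$
\eta=\frac{a}{n\sqrt b},\qquad \tau=\frac{at}{n^2},\qquad \Lambda=n^2L,\qquad \omega=\mathbf 1+\eta V,\qquad \theta=t\mathbf 1+\frac ab\Theta .
$$
With primes denoting $d/d\tau$, equation (2) becomes
$$
V=\eta\Theta',\qquad V'+\eta^{-1}\Lambda\Theta+\Lambda V+V\circ\Lambda\Theta=0,\qquad\Theta(0)=0 . \tag{9}
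$$
Let $\langle x,y\rangle=x^{\mathsf T}y/n$, and define
$$
[x]_0^2=\langle x,x\rangle,\qquad [x]_1^2=\langle x,\Lambda x\rangle,\qquad [x]_2=[\Lambda x]_0 .
$$
In these variables,
$$
\frac{J_\omega}{n}=\frac ab\int_0^\infty[V]_0^2\,d\tau . \tag{10}
$$
Cauchy–Schwarz along a path from $i$ to $j$ gives $|x_i-x_j|\le[x]_1$. Consequently, on every connected graph, $n^2\lambda_2\ge1$ and
$$
|x|_\infty\le[x]_0+[x]_1,\qquad [x\circ y]_1\le|x|_\infty[y]_1+|y|_\infty[x]_1, \tag{11}
$$
where the last bound is the product rule on each edge.

**Lemma 6.** *Fix $a,b,M>0$. There are positive constants $n_0,c,C$, depending only on these, with the following property. If the graph has $n\ge n_0$ nodes and maximum degree at most three, and $[V(0)]_1\le M$, then for all $\tau\ge0$*
$$
[V]_0^2\le Ce^{-c\tau},\qquad [V]_1+[\Theta]_2\le C,\qquad \mu\le C/n .
$$

*Proof.* Since $V(0)$ has mean zero, $[V(0)]_0\le M$. Thus $|\omega^{\mathrm u}-\mathbf 1|^2\le n\eta^2M^2=O(1/n)$. For large $n$, the last paragraph of the proof of Theorem 2 gives $\omega_i,\nu_i\in[\frac12,\frac32]$ and $H_0\le n\eta^2M^2$. Also $\min\{a\lambda_2,b/a\}\ge a/n^2$ for large $n$. The first claim now follows from (6).

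By (5),
$$
n\eta^2\int_0^\infty[\Theta]_2^2\,d\tau=ab\|r\|^2\le\tfrac32H_0,
$$
so $\int_0^\infty[\Theta]_2^2\,d\tau\le\frac32M^2$. Let $E_1=[V]_1^2+[\Theta]_2^2$. In its derivative the terms containing $\eta^{-1}$ cancel, leaving
$$
\tfrac12E_1'=-[V]_2^2-\langle\Lambda V,V\circ\Lambda\Theta\rangle\le\tfrac14|V|_\infty^2[\Theta]_2^2\le C(1+E_1)[\Theta]_2^2 .
$$
Gronwall's inequality proves the second claim.

By (11), $|v|_\infty\le C\eta$. For an edge with $\theta_i>\theta_j$, sum $(L\theta)_k$ over the nodes with $\theta_k\ge\theta_i$. Internal edges cancel and every edge leaving this set contributes positively, so $\theta_i-\theta_j\le\sum_k|(L\theta)_k|$. Hence $\sqrt b\,|\delta|_\infty\le\eta[\Theta]_2$. The degree bound gives the third claim. ∎

**Lemma 7.** *Assume the hypotheses of Lemma 6. Let $\hat\Theta$ be twice continuously differentiable on $[0,T]$, with $[\hat\Theta]_2\le M'$. Set $\hat V=\eta\hat\Theta'$ and*
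$$
\rho=\hat V'+\eta^{-1}\Lambda\hat\Theta+\Lambda\hat V+\hat V\circ\Lambda\hat\Theta,\qquad
E=[V-\hat V]_0^2+[\Theta-\hat\Theta]_1^2 .
$$
*Then, with $C$ depending only on $a,b,M,M'$,*
$$
\sup_{[0,T]}E\le e^{CT}\Bigl(E(0)+\int_0^T[\rho]_0^2\,d\tau\Bigr).
$$

*Proof.* Let $X=V-\hat V$ and $\Psi=\Theta-\hat\Theta$. Subtracting the equations gives
$$
\tfrac12E'=-[X]_1^2-\langle X\circ X,\Lambda\hat\Theta\rangle-\langle X\circ V,\Lambda\Psi\rangle-\langle X,\rho\rangle .
$$
The two middle terms are bounded by $M'|X|_\infty[X]_0$ and $[X\circ V]_1[\Psi]_1$. By (11) and Lemma 6, each is at most $C([X]_0+[X]_1)\sqrt E$. Absorbing $[X]_1$ into the first term gives $E'\le CE+[\rho]_0^2$, and Gronwall's inequality applies. ∎

**Approximate solutions.** We apply Lemma 7 to functions of the form
$$
\hat\Theta(\tau)=U(s,\tau)+\eta Y(s,\tau),\qquad s=\tau/\eta .
$$
Suppose that $U$, $Y$ and their partial derivatives in $s,\tau$ up to second order are bounded in $[\cdot]_0$ and $[\cdot]_2$, uniformly in $n$, $s$ and $\tau\le T$. Since $[x]_1^2\le[x]_0[x]_2$, they are also bounded in $[\cdot]_1$ and $|\cdot|_\infty$. Substitution gives $\hat V=U_s+O(\eta)$ and
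$$
\rho=\eta^{-1}(U_{ss}+\Lambda U)+\bigl(Y_{ss}+\Lambda Y+2U_{s\tau}+\Lambda U_s+U_s\circ\Lambda U\bigr)+O(\eta), \tag{12}
$$
with errors measured in $[\cdot]_0$.

Suppose also that $U(0,0)=0$, that $[U_s(0,0)-V(0)]_0\to0$, and that $[\rho]_0\to0$ uniformly on each $[0,T]$. Lemma 7 then gives $[V-U_s]_0\to0$ uniformly on $[0,T]$. By Lemma 6, the part of (10) beyond $T$ is $O(e^{-cT})$ uniformly in $n$. Therefore
$$
\lim_{n\to\infty}\frac{J_\omega}n=\frac ab\lim_{T\to\infty}\lim_{n\to\infty}\int_0^T[U_s(\tau/\eta,\tau)]_0^2\,d\tau, \tag{13}
$$
provided the limits on the right exist. Since $\mu\to0$, Theorem 2 shows that $J_\delta/n$ has the same limit.

**Proof of Theorem 3.** Here $V_i(0)=4\kappa(p(x_i)-\bar p_n)$ and $\bar p_n=O(1/n)$. Lemma 6 applies with $M$ determined by the gains and the Lipschitz constant of $p$, and it gives $\mu=O(1/n)$.

Suppose first that $p$ is smooth. Let $\psi^\pm$ be the periodic solutions of $2\psi_\tau=\psi_{xx}$ with $\psi^\pm(x,0)=e^{\pm\kappa P(x)}$. They are smooth and positive. Both $F=2\log\psi^+$ and $G=2\log\psi^-$ satisfy
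$$
2F_\tau=F_{xx}+\tfrac12F_x^2 . \tag{14}
$$
Define
$$
U=F+G,\qquad Y=\tfrac14(F_xG-FG_x),
$$
where $F$ and its derivatives are evaluated at $(x+s,\tau)$, and $G$ and its derivatives at $(x-s,\tau)$. Sampling at $x=x_i$ turns $U$ and $Y$ into vectors. They satisfy the required bounds, since the functions are smooth and periodic in $x$ and $s$. Also $U(0,0)=0$ and $U_s(0,0)=4\kappa p$.

On samples of a smooth periodic function, $\Lambda=-\partial_x^2+O(n^{-2})$. Since $U_{ss}=U_{xx}$, the first term in (12) is $O(1/n)$. Up to $O(n^{-2})$, the second term is the sum of
$$
\begin{aligned}
Y_{ss}-Y_{xx}&=F_xG_{xx}-F_{xx}G_x,\\
2U_{s\tau}-U_{sxx}&=F_xF_{xx}-G_xG_{xx},\\
-U_sU_{xx}&=-(F_x-G_x)(F_{xx}+G_{xx}),
\end{aligned}
$$
where the middle line uses (14). This sum is zero, so $[\rho]_0=O(1/n)$.

It remains to evaluate (13). We have $[U_s]_0^2=\int_0^1(F_x-G_x)^2dx+O(1/n)$. The cross term satisfies
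$$
\int_0^1F_x(x+s,\tau)G_x(x-s,\tau)\,dx=Z_s,\qquad Z=\tfrac12\int_0^1F(x+2s,\tau)G_x(x,\tau)\,dx .
$$
Along $s=\tau/\eta$ we have $Z_s=\eta(dZ/d\tau-Z_\tau)$, so its integral over $[0,T]$ is $O(\eta)$.

By (14), $\int_0^1F_x^2\,dx=4\frac d{d\tau}\int_0^1F\,dx$. As $\tau\to\infty$, the function $\psi^+$ converges uniformly to $\int_0^1 e^{\kappa P}$. Hence
$$
\int_0^\infty\!\!\int_0^1F_x^2\,dx\,d\tau=8\log\int_0^1e^{\kappa P}-8\kappa\int_0^1P .
$$
The same holds for $G$ with $\kappa$ replaced by $-\kappa$. The sum is $8\Gamma(\kappa P)$, which proves the formula for smooth $p$.

For Lipschitz $p$, mollification gives smooth mean-zero profiles that converge uniformly to $p$ and have no larger Lipschitz constant. Apply Lemma 7 with $\hat\Theta$ the exact solution for a mollified profile, so that $\rho=0$ and Lemma 6 supplies $M'$. Together with the tail bound, this shows that the values of $J_\omega/n$ for the mollified profiles converge to the value for $p$, uniformly in $n\ge n_0$. Since $\Gamma$ is continuous in the uniform norm, the formula extends to $p$.

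Finally, $2aJ_R=|B^{\mathsf T}L^\dagger\omega^{\mathrm u}|^2$. With the edges oriented around the ring, the entries of this vector are the partial sums of $\omega^{\mathrm u}-\mathbf 1$, minus their average. They approach $P-\int_0^1P$ uniformly. Hence $J_R/n\to\operatorname{var}(P)/(2a)=(8a/b)\operatorname{var}(\kappa P)$. ∎

**Proof of Corollary 4.** By Theorem 3, it suffices to choose a smooth periodic $f=\kappa P$ with $f(0)=0$, and then take $n$ large.

For (i), take $f=y\sin2\pi x$ with $y$ large. Then $\Gamma(f)\le2y$ and $\operatorname{var}f=y^2/2$.

For (ii) and (iii), let $w$ be small and set $\ell=\frac54\log(1/w)$. Choose a smooth $f_w$ with values in $[0,\ell]$, equal to $\ell$ on an interval of length $w$, and vanishing outside an interval of length $2w$ in $(0,1)$. As $w\to0$,
$$
\Gamma(f_w)\ge\log\bigl(w^{-1/4}(1-2w)\bigr)\to\infty,\qquad \operatorname{var}f_w\le2w\ell^2\to0 .
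$$
Taking $f=f_w$ proves (ii). Moreover, since $5/(4\sqrt2)<1$,
$$
0<\Gamma(f_w/\sqrt2)\le2we^{\ell/\sqrt2}\to0 .
$$
Take $f=f_w/\sqrt2$. Doubling $b$ multiplies $\kappa$ by $\sqrt2$. It therefore multiplies the limit of $\|\delta\|^2/n$ by $\Gamma(f_w)/\bigl(4\Gamma(f_w/\sqrt2)\bigr)$, which tends to infinity. ∎

**Proof of Theorem 5.** On both graphs, the entries of $V(0)$ differ by $O(1/n)$ across every edge. Lemma 6 applies and gives $\mu=O(1/n)$.

*The path.* Reflect the frequencies to obtain a ring with $2n$ nodes. By uniqueness, the solution on this ring is symmetric, and it consists of two copies of the solution on the path. The frequencies on the ring have the form (4), with the even periodic profile equal to $2p(2x)$ on $[0,\frac12]$. Its antiderivative $\tilde P$ is odd and equals $P(2x)$ on $[0,\frac12]$. Hence $\int_0^1e^{\pm\kappa\tilde P}=\int_0^1\cosh(\kappa P)$, and Theorem 3 gives the stated limit. The upper bound follows from $0\le P\le8A/(9\pi)$.

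*The path with the added edge.* This graph is a cycle on nodes $1,\dots,8N$, with a tail of $N$ nodes attached at node $8N$. We also give that node the label $0$. Define
$$
\phi_j=4\kappa A\sin\frac{\pi j}{4N}\ \text{ on the cycle},\qquad\phi_j=0\ \text{ on the tail}.
$$
Then
$$
\Lambda\phi=\sigma^2\phi,\qquad\sigma=2n\sin\frac{\pi}{8N}\to\frac{9\pi}4,\qquad[\phi]_0^2=\frac{4bA^2}{9a^2},\qquad[V(0)-\phi]_0=O(1/n).
$$

Call a vector *even* if $u_j=u_{8N-j}$ on the cycle. The even vectors form an invariant subspace of $\Lambda$ that contains $\phi\circ\phi$. We claim that, for large $N$, the eigenvalues of $\Lambda$ on this subspace stay a fixed distance from $4\sigma^2$.

Suppose not. Then along a subsequence there are even eigenvectors $u$ with eigenvalues $4n^2\sin^2(k/2)$, where $0<k<\pi$ and $Nk\to\pi/2$. The eigenvalue equations away from node $8N$ force
$$
u_j=c_1\cos\bigl(k(j-4N)\bigr)\quad(0\le j\le8N),\qquad
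u_{8N+i}=c_2\cos\bigl(k(N+\tfrac12-i)\bigr)\quad(0\le i\le N).
$$
Agreement of these expressions at node $8N$, and the eigenvalue equation at that node, give
$$
\begin{bmatrix}\cos(4Nk)&-\cos\bigl((N+\tfrac12)k\bigr)\\ 2\cos(k/2)\sin(4Nk)&\sin(Nk)\end{bmatrix}
\begin{bmatrix}c_1\\c_2\end{bmatrix}=0 .
$$
The matrix tends to the identity, so $u=0$ for large $N$. This contradiction proves the claim.

It follows that $(\Lambda-4\sigma^2I)\chi=\phi\circ\phi$ has an even solution with $[\chi]_0$ bounded uniformly for large $N$. The equation itself then bounds $[\chi]_2$. Set
$$
U=\frac1\sigma e^{-\sigma^2\tau/2}\sin(\sigma s)\,\phi,\qquad
Y=-\frac\sigma2e^{-\sigma^2\tau}\sin(2\sigma s)\,\chi .
$$
Then $U(0,0)=0$ and $U_s(0,0)=\phi$. Direct calculation gives
$$
U_{ss}+\Lambda U=0,\qquad 2U_{s\tau}+\Lambda U_s=0,\qquad Y_{ss}+\Lambda Y+U_s\circ\Lambda U=0 .
$$
By (12), $[\rho]_0=O(\eta)$. Finally, $[U_s]_0^2=e^{-\sigma^2\tau}\cos^2(\sigma\tau/\eta)[\phi]_0^2$, and the squared cosine averages to $1/2$. Equation (13) gives
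$$
\lim_{N\to\infty}\frac Jn=\frac ab\cdot\frac{4bA^2}{9a^2}\cdot\frac{1}{2(9\pi/4)^2}=\frac{32A^2}{729\pi^2a}.
$$
∎

## References

[1] S. Lall, C. Caşcaval, M. Izzard and T. Spalink. Resistance distance and control performance for bittide synchronization. *European Control Conference*, 2022. arXiv:2111.05296.

[2] T. Spalink. *Deterministic sharing of distributed resources*. PhD thesis, Princeton University, 2006.

[3] S. Lall, C. Caşcaval, M. Izzard and T. Spalink. Modeling and control of bittide synchronization. *American Control Conference*, 2022. arXiv:2109.14111.

[4] S. Lall, C. Caşcaval, M. Izzard and T. Spalink. On buffer centering for bittide synchronization. arXiv:2303.11467, 2023.

[5] S. Lall and T. Spalink. Modeling buffer occupancy in bittide systems. arXiv:2410.05432, 2024.

[6] E. Mallada, R. A. Freeman and A. Tang. Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology. arXiv:1405.6467, 2014.

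[7] R. Carli and S. Zampieri. Network clock synchronization based on the second-order linear consensus algorithm. *IEEE Transactions on Automatic Control*, 59, 2014.

[8] M. Toda. Vibration of a chain with nonlinear interaction. *Journal of the Physical Society of Japan*, 22, 1967.

[9] J. Hietarinta, T. Kuusela and B. A. Malomed. Shock waves in the dissipative Toda lattice. arXiv:solv-int/9502001, 1995.

[10] M. Herrmann, G. James and K. Matthies. Fronts in dissipative Fermi–Pasta–Ulam–Tsingou chains. arXiv:2503.19518, 2025.

[11] A. Majda and R. Rosales. Resonantly interacting weakly nonlinear hyperbolic waves. I. A single space variable. *Studies in Applied Mathematics*, 71, 1984.

[12] G. Schneider and C. E. Wayne. Counter-propagating waves on fluid surfaces and the continuum limit of the Fermi–Pasta–Ulam model. *International Conference on Differential Equations (Berlin, 1999)*, World Scientific, 2000.

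[13] E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Communications on Pure and Applied Mathematics*, 3, 1950.

[14] D. Witthaut and M. Timme. Braess's paradox in oscillator networks, desynchronization and power outage. *New Journal of Physics*, 14, 2012.
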